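# EXPONENTIAL LOWER BOUNDS FOR BRANCH, CUT & PRICE WITH FIXED PRICING NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cuts and branching decisions that are linear in the arcs of a pricing network can be added to a column generation scheme without altering the pricing problem. We show that this discipline can be exponentially expensive, even when the networks are chosen freely for the instance at hand. We construct one-commodity ship scheduling instances of size polynomial in $n$, with Dantzig-Wolfe bound 0 and optimum 1. They are solved in polynomial time by split cuts if the pricing networks may be replaced during the computation. If the networks are fixed, proving any positive bound takes $2^{\Omega(n^{1/3}/\log^2 n)}$ cuts and branching nodes.

The lower bound holds for every grouping of the fleet into blocks of at most $n$ ships. Each block may have up to $\log n$ acyclic networks that generate exactly its schedules, each with up to $2^n$ arcs. The algorithm may branch on arbitrary two-term disjunctions. It may use all split cuts, all cuts valid for an aggregated row, and all cuts valid for the stock constraints of up to $n^{1/3}/\log^2 n$ bases.

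*Key words:* Column Generation, Branch & Cut, Robust Cuts, Extended Formulations, Ship Scheduling.

## 1. Introduction

Large routing and scheduling problems are commonly solved by combining Column Generation with cutting planes. The two techniques interfere with each other, because the dual price of every new cut has to be accounted for in the pricing problem.

In [7], Felici, Gentile, and Rinaldi avoid this interference for a model of oil distribution by sea. They derive cuts on the arc variables of the space-time graphs and translate them to the schedule variables. Their Theorem 3.3 shows that such cuts change only the objective function of the pricing problem. The same device appears in [1] and [16]. Algorithms that follow it were named *robust* in [19], and they led to substantial progress in vehicle routing [10].

Two ways of obtaining stronger cuts have since been developed:

- One may remain robust and choose a larger pricing network, whose nodes record additional information such as the load of a vehicle [18].
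- One may add *non-robust* cuts, such as subset-row [14] or clique inequalities [21], and let the pricing problem change as cuts enter and leave the master problem [17].

A non-robust cut can be expressed in an enlarged formulation [6], and the relations among cuts in the original, Dantzig-Wolfe, and arc-flow spaces are studied in [22]. It is therefore natural to ask whether a well chosen pricing structure, fixed at the start, can always do the work of one that changes.

In this paper we give a negative answer (Theorem 2.2). On our instances, a method that replaces its small networks from time to time runs in polynomial time. A robust method, with the cuts and disjunctions of Definition 2.2, needs $2^{N^{\varepsilon}}$ steps, where $N$ is the size of the instance and $\varepsilon>0$ is a constant. This remains true if it is given networks of exponential size, logarithmically many per block.

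Lower bounds for a *given* formulation are known for Chvátal-Gomory cuts [20], split cuts [5], semantic cuts [8], branching with bounded coefficients [9], and branching on general disjunctions [12]. Cuts and branching are compared in [2]. Here the formulation is chosen after the instance is known, and it may have many more variables than the number of steps we wish to exclude. We know of no earlier bound of this kind.

The proof draws on several known ideas:

- Hiding a simple contradiction behind pointers into tables is the index construction of lifting theorems (see [11]).
- Our analysis of the networks adapts the rectangle method for branching programs [3], [4], and uses a lemma of Karpovsky and Milman [15].
- We pass to monotone circuits as in [8] and [20], and treat branching by the binary search of Gläser and Pfetsch [12]. We give this step in a form that does not depend on the number of variables or on the coefficients.

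Apart from standard facts, the only result used without proof is Pudlák's circuit lower bound.

In Section 2 we describe the model and the instances, and state the main theorem. In Section 3 we give the polynomial algorithm. In Section 4 we find a product structure in the pricing networks, and in Section 5 we turn refutations into monotone circuits. In Section 6 we apply these tools to the instances. Logarithms are in base 2, and $[n]=\{1,\dots,n\}$.

## 2. Model Description

We use the distribution model of [7] with one commodity and with the violation variables fixed to zero. Each ship has an acyclic *space-time graph*, whose nodes are pairs (base, day). A *schedule* is a path from its first to its last node, and every ship follows exactly one schedule. Stock levels are affine functions of the arc variables, so the *stock constraints* of a base are linear inequalities in these variables. The cost is linear as well.

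### 2.1. Pricing networks

**Definition 2.1.** A *block* is a set of ships. A *pricing network* for a block is an acyclic digraph with a source and a sink, in which every arc is labelled by a real vector. The label sums of the source-sink paths must be exactly the incidence vectors of the choices of one schedule for each ship of the block.

A *pricing structure* is a partition of the fleet into blocks, with one or more pricing networks for each block. A *plan* selects a source-sink path in every network, so that the paths of each block have the same label sum. A *robust inequality* is a linear inequality, with real coefficients, in the arc variables of the networks.

The master problem has a column for each path and a convexity row for each network. Networks of the same block are linked by equations on their label sums, as in Lagrangean decomposition [13]. The stock constraints are robust inequalities. Whatever robust inequalities are added, pricing remains a shortest path problem in each network.

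**Example 2.1.** The space-time graphs themselves form the pricing structure of [7]. Other pricing networks are obtained by recording in each node the number of voyages made, or the states of a family of subset-row cuts. Any exact decision diagram for the schedules is also a pricing network, in whatever order it reads the variables. □

### 2.2. Robust certificates

We describe an algorithm by the proof it produces that the optimum is positive. The work of finding cuts and solving pricing problems is not counted.

**Definition 2.2.** Fix a pricing structure. A *robust certificate of order $r$* is a rooted tree with a list of robust inequalities at each node. The list of the root contains the stock constraints and the inequality "cost $\le 0$". A child inherits the list of its parent and adds one inequality, according to one of the following rules:

- **Aggregation cut** (one child): the new inequality holds for all plans that satisfy two chosen nonnegative combinations of the listed inequalities.
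- **Local cut** (one child): the new inequality holds for all plans that satisfy the stock constraints of at most $r$ chosen bases.
- **Branching** (two children): every plan satisfies at least one of the two new inequalities.

The list of each leaf contains an inequality that no plan satisfies.

The Nested Knapsack Inequalities and the Compatibility Cover Inequalities of [7] concern one base, so they are local cuts with $r=1$. Any knapsack cut from an aggregated row is an aggregation cut, and so is the elimination of an arc by reduced costs. The next proposition covers split cuts, hence Chvátal-Gomory, mixed integer rounding, and lift-and-project cuts. It also covers pruning.

**Proposition 2.1.** *Let $P$ be the linear relaxation of the master problem with the inequalities listed at a node. Suppose that every plan satisfies one of two robust inequalities $H_1,H_2$. Then every robust inequality valid for $P\cap H_1$ and for $P\cap H_2$ is an aggregation cut. If $P$ is empty, then $0\le -1$ is an aggregation cut.*

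*Proof:* By linear programming duality, an inequality valid for $P\cap H_i$ remains valid when the list is replaced by a suitable nonnegative combination $\Lambda_i$ of its members. This includes the case in which $P\cap H_i$ is empty. A plan satisfying $\Lambda_1$ and $\Lambda_2$ satisfies some $H_i$, and hence the inequality. For the last statement, take $0\le0$ as both $H_1$ and $H_2$. □

Thus a run of a robust algorithm with these cuts and disjunctions gives a certificate whose size is linear in the number of its cuts and nodes.

### 2.3. The instances

For large $n$ we set

$$\kappa=\Big\lfloor \tfrac18 (n/\log n)^{2/3}\Big\rfloor,\qquad k=16n^3\kappa,\qquad q=k-1,$$
$$D=4n^2,\qquad M=32nqD,\qquad m=8n^2MD .$$

The instance $T_n$ has three kinds of ships, all of unit capacity.

- There are $k$ *regular ships*. The space-time graph of each is a series of $M+m$ *stages*, and each stage consists of parallel paths, called *options*.
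  - In *table stage* $v\in[M]$, ship $i$ chooses a *colour* $h\in[q]$, indicated by $w_{ivh}=1$.
  - In *pointer stage* $j\in[m]$, it chooses a position $v\in[M]$, indicated by $p_{ijv}=1$.
- There are $m$ *relief ships*. Relief ship $j$ has two schedules, indicated by $z_j=1$ and $z_j=0$.
- There is one *spot ship*, which is either hired ($z_0=1$) or idle.

The cost is $z_0$. Every consumption base starts with no stock, has unlimited storage, and consumes one unit on the last day. Its only nontrivial stock constraint is thus that some cargo must arrive.

There is one consumption base for each $j\in[m]$, each $i<i'$ in $[k]$, each $v,v'\in[M]$, and each $h\in[q]$. Its constraint is

$$z_j+(1-p_{ijv})+(1-w_{ivh})+(1-p_{i'jv'})+(1-w_{i'v'h})\ \ge\ 1. \tag{1}$$

One further consumption base has the constraint

$$z_0+\sum_{j=1}^m(1-z_j)\ \ge\ 1. \tag{2}$$

These constraints specify the deliveries. For instance, the term $1-p_{ijv}$ means that every option of that stage other than $v$ brings one cargo to the base.

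An option is realized as a sequence of round trips from a production base reserved for it, which has ample stock. The options of a stage use disjoint time slots, and otherwise wait at their own production bases, so they share only their end nodes. The schedules of the other ships are realized in the same way. The instance is constructed in time polynomial in $n$.

Fix $j$, and let each regular ship read the colour in its table at the position given by its pointer $j$. Since $k>q$, two ships read the same colour, and the corresponding constraint (1) forces $z_j=1$. Then (2) forces $z_0=1$. Setting all the $z$ variables to 1 is feasible, so the optimum is 1.

On the other hand, $z=0$ together with the uniform distribution on the schedules of the regular ships satisfies (1) and (2). So the Dantzig-Wolfe bound is 0.

**Theorem 2.2.** *Let $\rho=\lfloor n^{1/3}/\log^2 n\rfloor$. For all sufficiently large $n$ the following statements hold.*

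a) *The optimum of $T_n$ can be proved in polynomial time by split cuts, without branching. At any time each ship is priced in one network of polynomial size, and the networks are replaced polynomially many times.*

b) *Take any pricing structure for $T_n$ with at most $n$ ships per block, at most $\log n$ networks per block, and at most $2^n$ arcs per network. Then every robust certificate of order $\rho$ has more than $2^{\rho}$ nodes.*

## 3. Solution algorithm with changing networks

*Proof of Theorem 2.2(a):* The algorithm has $m$ rounds, and round $j$ derives $z_j\ge1$. The relief ships and the spot ship always keep their space-time graphs.

**Step 1.** For each regular ship $i$, take $Mq$ copies of its space-time graph. In copy $(v,h)$, keep only option $v$ in pointer stage $j$ and only option $h$ in table stage $v$. Join the copies in parallel by arcs with zero label. Every schedule lies in exactly one copy, so this is a pricing network. If $a_{ivh}$ is the flow entering copy $(v,h)$, the relaxation satisfies

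$$\sum_{v,h}a_{ivh}=1,\qquad 0\le a_{ivh}\le p_{ijv},\qquad a_{ivh}\le w_{ivh}. \tag{3}$$

**Step 2.** From (1), (3), and $z_j\ge0$ we obtain $2a_{ivh}+2a_{i'v'h}\le 3+2z_j$. Dividing by 2 and rounding gives the cuts

$$a_{ivh}+a_{i'v'h}\le 1+z_j\qquad (i\ne i'). \tag{4}$$

**Step 3.** For each $h$, list the variables $a_{ivh}$ as $a^1,\dots,a^{kM}$. Add in turn the inequalities

$$a^1+\dots+a^s\le 1+(s-1)z_j,\qquad s=1,\dots,kM. \tag{5}$$

The first is trivial. The one for $s+1$ is a split cut for the disjunction $a^{s+1}\le0$ or $a^{s+1}\ge1$. On the first side it follows from the inequality for $s$. On the second side $a^{s+1}=1$, and each earlier variable is at most $z_j$. This follows from (4) for variables of other ships, and from (3) for those of the same ship.

**Step 4.** Sum the last inequality (5) over $h$. By (3) we get $k\le q+q(kM-1)z_j$, which excludes $z_j\le0$. Hence $z_j\ge1$ is a split cut. Add it, and discard (4), (5), and the networks of Step 1.

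After the last round, (2) gives $z_0\ge1$. The number of cuts is polynomial. Each relaxation is solved in polynomial time, either in its arc-flow form or by the ellipsoid method with shortest path pricing. □

In the schedule variables, (4) and (5) are clique inequalities lifted by $z_j$. A schedule of ship $i$ contributes to $a_{ivh}$ when it uses both of two given options.

It is observed in [7] that cuts on the original variables suffice to prove optimality if all the necessary ones are available. In $T_n$ the bounds $z_j\ge1$ are such cuts. The difficulty for a robust method lies in deriving them.

## 4. Product structure in the pricing networks

We identify a schedule of a regular ship with its *word* of options, an element of $[q]^M\times[M]^m$. The *density* of a subset of a finite product is its size divided by the size of the product. A set *shatters* a set of coordinates if its projection onto them is surjective.

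The following lemma is from [15]. We include its short proof.

**Lemma 4.1.** *If $B\subseteq[q]^{L}$ shatters no set of $n$ coordinates, then its density is at most $\Pr[\mathrm{Bin}(L,1/q)<n]$.*

*Proof:* The cases $n=0$ and $L=0$ are immediate. Let $B_1$ be the projection of $B$ on the first $L-1$ coordinates, and let $B_2\subseteq B_1$ contain the words with all $q$ extensions in $B$. Then $|B|\le(q-1)|B_1|+|B_2|$. The set $B_1$ shatters no $n$ coordinates, and $B_2$ shatters no $n-1$ coordinates. Induction on $L$ gives the bound. □

The next theorem says that the networks keep many pointers separate from a part of the table.

**Theorem 4.2.** *Consider at most $\log n$ pricing networks for one regular ship, each with at most $2^n$ arcs. There are disjoint sets of* red *and* blue *stages, fixed options for the other stages, and sets $A$ and $B$ of words on the red and on the blue stages, such that:*

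a) *for all $\alpha\in A$ and $\beta\in B$, the resulting schedule is generated by one path in each network, and the joint incidence vector of these paths has the form $\xi(\alpha)+\eta(\beta)$;*

b) *at least $MD$ red pointer stages take all their $M$ values in $A$;*

c) *$B$ shatters a set of $n$ blue table stages.*

*Proof:* By repeating networks we may assume that there are exactly $d=\lfloor\log n\rfloor$ of them. We also assume that every node and every arc lies on a source-sink path.

**Step 1: where a stage is decided.** Represent each option by one of its arcs in the space-time graph. On the coordinates that represent the options of one stage, the label sum of any source-sink path is a unit vector.

For a node $u$ of a network, let $I(u)$ be the set of stages on which two paths from the source to $u$ have different label sums. These sets grow along the arcs. The set of the source is empty, and that of the sink contains all the stages.

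We claim that on a stage in $I(u)$, all paths from $u$ to the sink have the same label sum. Let $b\ne b'$ be the sums on this stage of two paths to $u$, and let $s,s'$ be those of two paths from $u$. In the identity

$$(b+s)+(b'+s')=(b'+s)+(b+s')$$

the four terms are unit vectors. Since $b+s\ne b'+s$, we must have $b+s=b+s'$. This proves the claim.

Consequently, if a path visits $u$ and later $u'$, its options on the stages in $I(u')\setminus I(u)$ depend only on its subpath from $u$ to $u'$.

**Step 2: cutting the paths.** Let $\tau(u)$ be the number of table stages in $I(u)$. Call an arc $(u,u')$ *long* if $\tau(u')-\tau(u)>2n$. By Step 1, the words generated through a given long arc have density at most $2^{-2n}$. Since $d\,2^n2^{-2n}\le1/2$, at least half of all words are generated in every network by a path with no long arc.

For each such word choose these $d$ paths. Cut each path at the first node with $\tau\ge \ell M/(4d)$, for $\ell=1,\dots,4d-1$. There are at most $2^{nd(4d-1)}$ possible tuples of cut nodes. One tuple is therefore shared by a set of words of density at least

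$$\tfrac12\, 2^{-nd(4d-1)}\ \ge\ 2^{-4nd^2}\ \ge\ 2^{-D}.$$

We fix this tuple. It divides each network into $4d$ *segments*. The segment from $u$ to $u'$ *owns* the stages in $I(u')\setminus I(u)$. Every stage has exactly one owner in each network, and a segment owns at most $M/(4d)+2n\le M/(2d)$ table stages.

For a segment $g$, let $W_g$ be the set of words on its own stages that its subpaths produce. Let $W$ be the set of words whose restriction to the stages of $g$ lies in $W_g$, for all segments $g$ of all networks. By Step 1, these are exactly the words generated in every network by a path through the cut nodes. So $W$ has density at least $2^{-D}$.

**Step 3: colouring the segments.** Colour each segment red or blue, independently and with equal probability. Call a stage red if all its $d$ owners are red, and blue if all are blue. Let $Z$ be the number of blue table stages.

A given pointer stage is red with probability $2^{-d}\ge1/n$. Condition on this event. At least $M/2$ table stages share no owner with this pointer stage, and each of them is blue with probability at least $1/n$. The conditional expectation of $Z$ is thus at least $M/(2n)$. As $Z\le M$, the event $Z\ge M/(4n)$ has conditional probability at least $1/(4n)$.

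Summing over the pointer stages, we find a colouring with

$$Z\ge \frac{M}{4n}=8qD$$

and with at least $m/(4n^2)=2MD$ red pointer stages.

**Step 4: the product.** By averaging, fix the options of the stages that are neither red nor blue so that the corresponding section of $W$ has density at least $2^{-D}$. A red segment owns no blue stage, and a blue segment owns no red stage. Hence the section is a product $A\times B$, and both factors have density at least $2^{-D}$.

For each $\alpha\in A$, choose subpaths in all red segments that produce the required options, and let $\xi(\alpha)$ be their incidence vector. Define $\eta(\beta)$ in the same way on the blue segments. This proves (a).

If $b$ red pointer stages each miss some value in $A$, then $2^{-D}\le(1-1/M)^b\le e^{-b/M}$. So $b\le MD$, which proves (b).

Finally, the projection of $B$ on its $Z$ table stages has density at least $2^{-D}$. The mean of $\mathrm{Bin}(Z,1/q)$ is at least $8D$, which is at least $2n$. The Chernoff bound gives

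$$\Pr[\mathrm{Bin}(Z,1/q)<n]\le e^{-D}<2^{-D}.$$

Now (c) follows from Lemma 4.1. □

## 5. From refutations to monotone circuits

In a *monotone circuit*, every input and every gate takes values in a finite totally ordered set. A gate is a nondecreasing function of at most two inputs or earlier gates, and the last gate is the output. We denote by $|C|$ the number of gates of $C$.

By embedding the ordered sets in $\mathbb R$ and extending the gates as step functions, we obtain a monotone real circuit in the sense of [20].

**Theorem 5.1** (Pudlák [20]). *Let $\kappa=\lfloor\frac18(n/\log n)^{2/3}\rfloor$. Suppose that a monotone real circuit, whose inputs are the edge indicators of a graph on $[n]$, outputs 1 on all cliques of size $\kappa$ and 0 on all complete $(\kappa-1)$-partite graphs. Then it has $2^{\Omega((n/\log n)^{1/3})}$ gates.*

The following lemma lets a monotone circuit make adaptive calls to another one.

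**Lemma 5.2.** *Let $C(t,s)$ be a monotone circuit with an input vector $t$ and one more input $s$. Let $u$ range over a finite totally ordered set, and let $s(u)$ be any function. Then the pair $(u,C(t,s(u)))$, ordered lexicographically, is computed from $u$ and $t$ by a monotone circuit with at most $3|C|$ gates.*

*Proof:* We attach $u$ as a first component to every value in $C$. The maps $(u,t_e)\mapsto(u,t_e)$ and $u\mapsto(u,s(u))$ are nondecreasing into the lexicographic order. Since $C$ reads at most $2|C|$ inputs, this takes at most $2|C|$ gates.

A binary gate $\gamma$, with largest value $\top$, is replaced by

$$((u,a),(u',b))\ \mapsto\ \begin{cases}(u,\gamma(a,b))&\text{if }u=u',\\ (\min\{u,u'\},\top)&\text{if }u\ne u'.\end{cases}$$

To check monotonicity, increase the arguments. If $\min\{u,u'\}$ increases, so does the output. If the minimum is unchanged and the new first components differ, the new output has second component $\top$. If the minimum is unchanged and the new first components agree, then neither has moved, and we use the monotonicity of $\gamma$.

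Unary and constant gates simply carry $u$ along. □

Let now $X$ and $Y$ be finite nonempty sets with $|X|<2^n$. A *separable inequality* $I$ is a condition $f_I(x)\le g_I(y)$ on $X\times Y$, where $f_I$ and $g_I$ are arbitrary real functions. We are given *initial* inequalities $f_e(x)\le g_e(y)$, with $f_e(X)=\{0,1\}$ and $g_e(Y)\subseteq\{0,1\}$.

A *refutation of order $r$* is a tree of lists of separable inequalities, whose root has the initial list. At an inner node one may:

- add an inequality implied by two listed inequalities;
- add an inequality implied by at most $r$ initial inequalities;
- branch on two inequalities such that every pair $(x,y)$ satisfies at least one.

Every leaf has an inequality that no pair satisfies.

**Theorem 5.3.** *Suppose there is a refutation of order $r$ with $N$ nodes. Then a monotone circuit with at most $(r+2)2^rN(3n)^{\log N}$ gates outputs 1 on $(f_e(x))_e$ for all $x\in X$, and 0 on $(g_e(y))_e$ for all $y\in Y$.*

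*Proof:* Associate with each listed inequality $I$ a threshold $t_I\in f_I(X)\cup\{-\infty\}$. We say that $x$ *fits* $t$ if $f_I(x)\le t_I$ for all listed $I$. We say that $y$ *fits* $t$ if $t_I\le g_I(y)$ for all listed $I$.

For each node we construct a circuit that takes the thresholds of its list as inputs and has output in $\{0,1\}$. It outputs 1 whenever some $x$ fits, and 0 whenever some $y$ fits. At the root this is the required circuit.

Put $G=(r+2)2^r$. We show by induction that a subtree with $N$ nodes and $\ell$ leaves needs at most $GN(3n)^{\log\ell}$ gates.

**Leaves.** Let $I$ be satisfied by no pair. We output 1 if and only if $t_I\ne-\infty$. If $x$ fits, then $t_I$ is finite. If $y$ fits, then $t_I\le g_I(y)<\min f_I$, so $t_I=-\infty$.

**Implied inequalities.** Let $J$ be implied by a set $F$ of listed inequalities. We give the circuit of the child the additional input

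$$t_J=\max\{f_J(x)\ :\ f_I(x)\le t_I\ \text{ for all } I\in F\},$$

where the maximum of the empty set is $-\infty$. This is a nondecreasing function of the thresholds of $F$.

An $x$ that fits $t$ also fits the extended vector. Suppose that $y$ fits $t$ and that $x'$ attains the maximum. Then $(x',y)$ satisfies $F$, hence $J$, and so $t_J\le g_J(y)$.

If $|F|\le2$, one gate computes $t_J$. Otherwise $F$ consists of at most $r$ initial inequalities. For each pattern $b=(f_e(x))_{e\in F}$, start from the largest value of $f_J$ among the $x$ with that pattern. Pass it through one gate for each $e\in F$, which replaces it by $-\infty$ if $t_e<b_e$. Then take the maximum over the patterns. This uses at most $G$ gates.

**Branching.** Let the two inequalities be $f_1(x)\le g_1(y)$ and $f_2(x)\le g_2(y)$, numbered so that the first subtree has at most $\ell/2$ leaves. Let $C_1,C_2$ be the circuits of the children.

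List all the values of $f_1$, with repetitions, as $s_1\ge s_2\ge\dots\ge s_{2^n-1}$, and put $s_0=+\infty$. By monotonicity, there is an index $u\in\{0,\dots,2^n-1\}$, depending on $t$, such that $C_1(t,s_i)=1$ exactly for $1\le i\le u$. Binary search finds $u=u_n$ by

$$u_0=0,\qquad u_h=2u_{h-1}+C_1\big(t,\ s_{(2u_{h-1}+1)2^{n-h}}\big),\qquad h=1,\dots,n.$$

The order of the integers $u_h$ is the lexicographic order of the pairs formed by $u_{h-1}$ and the new bit. By Lemma 5.2, each step takes at most $3|C_1|$ gates.

We then give $C_2$ the additional input

$$t'=\max\{f_2(x)\ :\ f_1(x)\ge s_u\},$$

which is a nondecreasing function of $u$, and we return the output of $C_2$.

If $x$ fits $t$, then $C_1(t,f_1(x))=1$. Hence $f_1(x)\ge s_u$ and $f_2(x)\le t'$, so the output is 1.

If $y$ fits $t$, then $C_1(t,s_i)=0$ whenever $s_i\le g_1(y)$, so $s_u>g_1(y)$. For every $x'$ with $f_1(x')\ge s_u$, the pair $(x',y)$ violates the first inequality and must satisfy the second. Hence $t'\le g_2(y)$, and the output is 0.

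The circuit has at most $3n|C_1|+|C_2|+2$ gates. If the two subtrees have $N_1$ and $N_2$ nodes, this is at most

$$3n\,GN_1(3n)^{\log\ell-1}+GN_2(3n)^{\log\ell}+2\ \le\ GN(3n)^{\log \ell}.\qquad\square$$

## 6. Application to the Ship Scheduling Instances

*Proof of Theorem 2.2(b):* We select a family of plans of cost 0 on which every robust inequality is separable.

**Choice of the ships.** Put $K=k/n=16n^2\kappa$. At least $K$ blocks contain a regular ship. Choose $K$ such blocks and one regular ship in each, and call these ships *candidates*.

To *give colour $h$* to a regular ship means to fix a schedule with option $h$ in all its table stages. Give the other $k-K$ regular ships the distinct colours $K,\dots,q$. Leave the spot ship idle, and set $z_j=1$ for the relief ships that belong to the chosen blocks. There are at most $Kn=k$ of these.

In a chosen block, all ships but the candidate now have fixed schedules. Weight each arc of a network of the block by the sum of the coordinates of its label that correspond to arcs of the fixed schedules. The paths that generate these schedules are exactly the longest paths. They are therefore all the source-sink paths of a subnetwork. After the labels are projected, this is a pricing network for the candidate alone.

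Apply Theorem 4.2 to each candidate. Call $j\in[m]$ *good* for a candidate if both of the following hold:

- pointer stage $j$ is red and takes all its values in the set $A$ of that candidate;
- relief ship $j$ lies outside the chosen blocks.

Each candidate has at least $MD-k\ge MD/2=m/(16n^2)$ good indices. Hence some $j$ is good for at least $K/(16n^2)=\kappa$ candidates. Fix this $j$, and call $\kappa$ of these candidates *active*. Give the remaining candidates the distinct colours $\kappa,\dots,K-1$. Set $z_j=0$, and $z_{j'}=1$ for all other relief ships.

Every ship that is not active now has a fixed schedule. In the blocks without an active ship we fix corresponding paths.

**The plans.** Number the active ships $1,\dots,\kappa$, and let $A_i,B_i$ be the sets of ship $i$. Let $\nu_i(1),\dots,\nu_i(n)$ be table stages shattered by $B_i$.

Let $X$ be the family of sets $x=\{x_1<\dots<x_\kappa\}\subseteq[n]$, and let $Y$ be the set of maps $y:[n]\to[\kappa-1]$. For each active ship $i$ choose:

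- for every $x\in X$, a word $\alpha_i(x)\in A_i$ whose pointer $j$ equals $\nu_i(x_i)$;
- for every $y\in Y$, a word $\beta_i(y)\in B_i$ with colour $y(v)$ in stage $\nu_i(v)$, for all $v\in[n]$.

By Theorem 4.2(a), this defines a plan for each pair $(x,y)$. Its incidence vector is the sum of a vector depending on $x$ and a vector depending on $y$. On these plans, every robust inequality is therefore separable.

For each two-element set $e\subseteq[n]$ we take the initial inequality $f_e(x)\le g_e(y)$. Here $f_e(x)=1$ if $e\subseteq x$, and $g_e(y)=1$ if $y$ gives different colours to the two elements of $e$. Both functions are 0 otherwise.

**The stock constraints.** All our plans have cost 0. They satisfy (2), and they satisfy the constraints (1) with an index $j'\ne j$.

Consider a constraint (1) with indices $j,i,i',v,v',h$. It is violated only if ships $i$ and $i'$ point to $v$ and $v'$ and both read colour $h$. An active ship $i$ reads $y(x_i)\le\kappa-1$, while the other regular ships read distinct colours not smaller than $\kappa$. So a violation requires that both ships be active and that

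$$v=\nu_i(x_i),\qquad v'=\nu_{i'}(x_{i'}),\qquad y(x_i)=y(x_{i'}).$$

The set $e=\{x_i,x_{i'}\}$ is then determined by the constraint, and its initial inequality is violated. Thus, on our plans, the stock constraints of each base are implied by at most one initial inequality.

**The circuit.** Take a robust certificate of order $\rho$ with $N\le2^\rho$ nodes. Let $R=n^{O(1)}$ be the length of its root list. We convert it into a refutation of order $\rho$ as follows:

- The root list is derived from the initial inequalities in $R$ steps.
- A local cut is implied by at most $\rho$ initial inequalities.
- An aggregation cut takes at most $2(R+N)+1$ steps with two premises each, since the two combinations can be formed one term at a time.
- Branchings and leaves remain valid on our family of plans.

The refutation has $2^{O(\rho+\log n)}$ nodes. Theorem 5.3 gives a monotone circuit with $2^{O(\rho\log n)}=2^{O(n^{1/3}/\log n)}$ gates. It outputs 1 on all cliques of size $\kappa$ and 0 on all complete $(\kappa-1)$-partite graphs. For large $n$ this contradicts Theorem 5.1. □

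**Networks that only grow**

Some algorithms do modify the pricing problem, but only by splitting states. Say that a pricing network $H'$ *refines* $H$ if a label-preserving map from the arcs of $H'$ to those of $H$ sends source-sink paths to source-sink paths.

**Corollary 6.1.** *Consider an algorithm that keeps one pricing network per ship, common to the whole search tree, and changes it only by refinement. Suppose that it proves a positive bound for $T_n$ by the rules of Definition 2.2 with order $\rho$, each rule being applied in the current networks. For large $n$, either its proof has more than $2^\rho$ nodes or one of its networks reaches more than $2^n$ arcs.*

*Proof:* Each arc variable of an earlier network is a sum of arc variables of the final one, and every final plan maps to an earlier plan. The whole proof is thus a robust certificate for the final networks, and Theorem 2.2(b) applies. □

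The algorithm of Section 3 escapes this alternative because it discards its networks once they have produced a cut on the original variables.

**Limits of the result**

Some bound on the number of networks per block is necessary. If the $m$ networks of Section 3 are all kept side by side, the derivation given there becomes a robust certificate of polynomial size. We do not know whether $\log n$ can be replaced by a power of $n$ in Theorem 2.2(b).

The theorem does not cover pricing problems that are not path problems, or pruning by symmetry. The instances are built for the proof, and the polynomial that bounds their size has a large degree. The result therefore concerns the worst case, and gives no estimate for the instances met in practice.

## References

[1] C. Barnhart, C. A. Hane, and P. H. Vance, "Using branch-and-price-and-cut to solve origin-destination integer multicommodity flow problems," *Operations Research*, vol. 48, 2000.

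[2] A. Basu, M. Conforti, M. Di Summa, and H. Jiang, "Complexity of branch-and-bound and cutting planes in mixed-integer optimization – II," arXiv:2011.05474, 2020.

[3] P. Beame, T. S. Jayram, and M. Saks, "Time-space tradeoffs for branching programs," *Journal of Computer and System Sciences*, vol. 63, 2001.

[4] A. Borodin, A. Razborov, and R. Smolensky, "On lower bounds for read-$k$-times branching programs," *Computational Complexity*, vol. 3, 1993.

[5] S. Dash, "On the complexity of cutting-plane proofs using split cuts," *Operations Research Letters*, vol. 38, 2010.

[6] G. Desaulniers, J. Desrosiers, and S. Spoorendonk, "Cutting planes for branch-and-price algorithms," *Networks*, vol. 58, 2011.

[7] G. Felici, C. Gentile, and G. Rinaldi, "Solving large MIP models in supply chain management by Branch & Cut," Report 522, IASI-CNR, Roma, 2000.

[8] Y. Filmus, P. Hrubeš, and M. Lauria, "Semantic versus syntactic cutting planes," in *Proceedings of STACS*, 2016.

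[9] N. Fleming, M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan, and A. Wigderson, "On the power and limitations of branch and cut," arXiv:2102.05019, 2021.

[10] R. Fukasawa, H. Longo, J. Lysgaard, M. Poggi de Aragão, M. Reis, E. Uchoa, and R. F. Werneck, "Robust branch-and-cut-and-price for the capacitated vehicle routing problem," *Mathematical Programming*, vol. 106, 2006.

[11] A. Garg, M. Göös, P. Kamath, and D. Sokolov, "Monotone circuit lower bounds from resolution," in *Proceedings of STOC*, 2018.

[12] M. Gläser and M. E. Pfetsch, "Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation," in *Proceedings of SODA*, 2024.

[13] M. Guignard and S. Kim, "Lagrangean decomposition: a model yielding stronger Lagrangean bounds," *Mathematical Programming*, vol. 39, 1987.

[14] M. Jepsen, B. Petersen, S. Spoorendonk, and D. Pisinger, "Subset-row inequalities applied to the vehicle-routing problem with time windows," *Operations Research*, vol. 56, 2008.

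[15] M. G. Karpovsky and V. D. Milman, "Coordinate density of sets of vectors," *Discrete Mathematics*, vol. 24, 1978.

[16] N. Kohl, J. Desrosiers, O. B. G. Madsen, M. M. Solomon, and F. Soumis, "2-path cuts for the vehicle routing problem with time windows," *Transportation Science*, vol. 33, 1999.

[17] D. Pecin, A. Pessoa, M. Poggi, and E. Uchoa, "Improved branch-cut-and-price for capacitated vehicle routing," *Mathematical Programming Computation*, vol. 9, 2017.

[18] A. Pessoa, M. Poggi de Aragão, and E. Uchoa, "Robust branch-cut-and-price algorithms for vehicle routing problems," in *The Vehicle Routing Problem: Latest Advances and New Challenges*, Springer, 2008.

[19] M. Poggi de Aragão and E. Uchoa, "Integer program reformulation for robust branch-and-cut-and-price algorithms," in *Mathematical Programming in Rio*, 2003.

[20] P. Pudlák, "Lower bounds for resolution and cutting plane proofs and monotone computations," *Journal of Symbolic Logic*, vol. 62, 1997.

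[21] S. Spoorendonk and G. Desaulniers, "Clique inequalities applied to the vehicle routing problem with time windows," *INFOR*, vol. 48, 2010.

[22] D. Yamin, W.-J. van Hoeve, and T. K. Ralphs, "Dantzig-Wolfe and arc-flow reformulations: a systematic comparison," arXiv:2602.22589, 2026.
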